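# THE ROBUST MODIFIED NEWTON'S METHOD BEYOND THE KANTOROVICH CONDITION: ACCRETIVE, POSSIBLY SINGULAR DERIVATIVES IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust modified Newton's method is meant for equations whose derivative may be singular, yet its Kantorovich-type theorems require an invertible derivative and a short first Newton step. We prove a semi-local theorem in Banach spaces that requires neither. We assume that the derivative is $L$-Lipschitz and accretive on a ball, that it is strongly accretive with constant $m$ in the limit of small residuals, and that the operator points outward on the boundary with margin $\delta$. If the parameters satisfy $\inf\alpha_n>\max\{L/m,\sqrt{L/(2\delta)}\}$ and $\sum1/\alpha_n=\infty$, then from every starting point in the open ball the iterates stay there and their errors decrease to zero. For all $L,m,\delta$, this statement is false with any smaller bound, already in the plane. Under the usual Lipschitz and center Lipschitz hypotheses, with constants $L$ and $L_0$ and first Newton step at most $\eta$, the criterion becomes $L_0\eta<1/2$ and the parameter bound becomes $L/\sqrt{1-2L_0\eta}$. Three examples illustrate the results.

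2020 *Mathematics Subject Classification*: 65J15, 65H05, 47H06.

*Key words and phrases*: modified Newton's method, singular derivative, accretive operator, center Lipschitz condition, semi-local convergence.

## 1. Introduction

Let $X,Y$ be real Banach spaces, $D\subset X$ an open set and $F:D\to Y$ a continuously differentiable operator. We seek a solution $x^*$ of

$$F(x)=0.\tag{1.1}$$

Newton's method breaks down at an iterate where $F'$ is singular. As a remedy for $X=Y=\mathbb R$, Wang and Wu [15] studied the iteration

$$x_{n+1}=x_n-(F'(x_n)+a_nF(x_n))^{-1}F(x_n).\tag{1.2}$$

To state it in general, fix a bounded invertible linear operator $A:X\to Y$ and put $G=A^{-1}F$.

**ALGORITHM 1.1.** Given $x_0$ and parameters $\alpha_n\ge0$, let

$$x_{n+1}=x_n-(G'(x_n)+\lambda_nI)^{-1}G(x_n),\qquad\lambda_n=\alpha_n\|G(x_n)\|.$$

If $G(x_n)=0$, the sequence is continued as a constant.

On the line this is (1.2) with $|a_n|=\alpha_n$, where $a_nF(x_n)$ is given the sign of $A$. For $A=F'(x_0)$, this sign choice underlies the first estimate in the proof of [1, Theorem 2.6], and we consider no other. Throughout the paper we assume

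$$\sum_{n\ge0}\frac1{1+\alpha_n}=\infty,\tag{1.3}$$

which holds for all bounded sequences.

Wang and Wu proved convergence of (1.2) for small parameters under the Kantorovich condition [7]. Argyros and George [1] refined the analysis by means of a center Lipschitz constant, a restricted domain and the criterion of Argyros and Hilout [2]. These theorems need $F'(x_0)\neq0$, and the admissible length of the first Newton step tends to zero as the Lipschitz constant grows.

Here both restrictions are removed, at the price of a lower bound on the parameters. Theorem 2.5 applies on a ball where $G'$ is Lipschitz and accretive, provided that $G$ points outward on the boundary and $G'$ is strongly accretive where the residual is small. It gives an explicit bound above which the iterates stay in the ball and converge with decreasing errors. Theorem 2.6 shows that the bound is exact for this conclusion. Under the Lipschitz and center Lipschitz hypotheses of [1], the criterion on the starting point becomes $L_0\eta<1/2$, for any ratio $L/L_0$ and in any Banach space (Theorem 2.8). For $L_0\eta>1/2$ a solution need not exist.

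Algorithm 1.1 also occurs under other names. With constant $\alpha_n$ it is a form of pseudo-transient continuation. Kelley and Keyes [8] proved convergence of that method in $\mathbb R^N$ for a sufficiently small initial time step, assuming among other things that the flow $x'=-G(x)$ carries $x_0$ to a stable equilibrium. For gradients of convex functions it is a regularized Newton method (see [9, 10], and [12] for worst-case analysis on the line). The closest result there is due to Doikov [3], who proved global linear convergence for quasi-self-concordant functions. It allows the parameter $L/m$ when $m$ is a global strong convexity constant, but in that class the Hessian cannot be singular at one point and invertible at another. For monotone equations, Solodov and Svaiter [14] obtained global convergence by adding a projection step. From [14] we borrow the view of a regularized Newton step as an inexact proximal step [11]. We use no projection, line search or objective function.

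The convergence theorems and their sharpness occupy Section 2, and Section 3 applies them to three equations.

## 2. Semi-local convergence

We begin with the results to be improved. Let $U(c,R)$ and $\overline U(c,R)$ denote the open and closed balls with center $c$ and radius $R$. When $F'(x_0)$ is invertible and $A=F'(x_0)$, the usual hypotheses, with positive constants, are

$$\|G(x_0)\|\le\eta,\tag{2.1}$$

$$\|G'(x)-G'(y)\|\le L\|x-y\|,\tag{2.2}$$

$$\|G'(x)-I\|\le L_0\|x-x_0\|.\tag{2.3}$$

Our $L$ and $L_0$ correspond to $\beta L$ and $\beta L_0$ in [1].

**THEOREM 2.1** ([15]; see [1, Theorem 2.2]). *Let $X=Y=\mathbb R$ and $A=F'(x_0)\ne0$. Assume (2.1), and assume (2.2) on an interval containing $\overline U(x_0,2\eta)$. If $L\eta\le1/2$ and $|a_n|\le L/2$, then (1.2) converges to a solution of (1.1).*

In [1, Theorem 2.8], $L$ is replaced by a Lipschitz constant $L_1$ on the part of the interval lying in $\overline U(x_0,1/L_0)$. Theorems 2.6 and 2.7 of [1] combine further restrictions on the parameters with the criterion

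$$\Bigl(4L_0+\sqrt{L_0L}+\sqrt{L_0L+8L_0^2}\Bigr)\eta\le4\tag{2.4}$$

of [2], or with its analog for $L_1$. None of these results is used in our proofs.

We need some notation. Write $t_+=\max\{t,0\}$. For $v\ne0$, let $J(v)$ be the set of $j\in X^*$ with $\|j\|=1$ and $j(v)=\|v\|$. For a bounded linear operator $T$ on $X$ put

$$\nu(T)=\inf\{j(Tv):\|v\|=1,\ j\in J(v)\}.$$

This is the lower logarithmic norm (see [13]), and $T$ is called *accretive* if $\nu(T)\ge0$. On the line $\nu(T)=T$, and in a Hilbert space $\nu(T)=\inf_{\|v\|=1}\langle Tv,v\rangle$.

Clearly $|\nu(T)-\nu(S)|\le\|T-S\|$ and $\nu(T+\lambda I)=\nu(T)+\lambda$. Moreover,

$$\nu(T)>0\implies T\text{ is invertible and }\|T^{-1}\|\le1/\nu(T).\tag{2.5}$$

Indeed, $\|(T+\lambda I)v\|\ge\nu(T)\|v\|$ for all $\lambda\ge0$, and $T+\lambda I$ is invertible for large $\lambda$. The Banach lemma then lets us lower $\lambda$ to zero in steps of length at most $\nu(T)/2$.

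If $y\neq p$, the segment $[p,y]$ lies in $D$, $v=(y-p)/\|y-p\|$ and $j\in J(v)$, then integration along the segment gives

$$\|G(y)-G(p)\|\ge j(G(y)-G(p))\ge\int_0^{\|y-p\|}\nu(G'(p+tv))\,dt.\tag{2.6}$$

Let $U=U(c,R)$ with $\overline U\subset D$, and let $L,m,\delta>0$. We use the following *conditions* $(\mathcal C)$:

- $(\mathcal C_1)$ Inequality (2.2) holds on $\overline U$.
- $(\mathcal C_2)$ $\nu(G'(x))\ge0$ for all $x\in\overline U$.
- $(\mathcal C_3)$ $j(G(x))\ge\delta$ whenever $\|x-c\|=R$ and $j\in J(x-c)$.
- $(\mathcal C_4)$ $\liminf_k\nu(G'(y_k))\ge m$ for every sequence $\{y_k\}\subset\overline U$ with $G(y_k)\to0$.

These conditions do not presuppose a solution, and they allow $G'$ to be singular, or even zero, on open subsets of $U$. Theorems 2.7 and 2.8 show how to check them from data centered at $x_0$. Put

$$\alpha^*=\max\Bigl\{\frac Lm,\sqrt{\frac L{2\delta}}\Bigr\},\qquad M=\sup_{\overline U}\|G'\|,\qquad\Phi=\sup_{\overline U}\|G\|.$$

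Both suprema are finite by $(\mathcal C_1)$. If $p\in\overline U$ and $\nu(G'(p))\ge k$, then (2.6), $(\mathcal C_1)$ and $(\mathcal C_2)$ give, for $y\in\overline U\setminus\{p\}$ and $j\in J(y-p)$,

$$\|G(y)-G(p)\|\ge j(G(y)-G(p))\ge\int_0^{\|y-p\|}(k-Lt)_+\,dt.\tag{2.7}$$

Existence of a solution follows from a standard continuation argument.

**LEMMA 2.2.** *Under conditions $(\mathcal C)$, the operator $G$ has exactly one zero $x^*$ in $\overline U$. It lies in $U$, and $\nu(G'(x^*))\ge m$.*

*Proof.* For $0\le\tau<1$ let $G_\tau(x)=\tau G(x)+(1-\tau)(x-c)$. Then $\nu(G_\tau')\ge1-\tau$ on $\overline U$, and by $(\mathcal C_3)$ the operator $G_\tau$ has no zero on the boundary.

The set of $\tau$ for which $G_\tau$ has a zero $y_\tau\in U$ contains $0$. It is open in $[0,1)$ by (2.5) and the implicit function theorem. It is also closed there, because (2.6) for $G_\tau$ gives

$$(1-\tau)\|y_\tau-y_{\tau'}\|\le\|G_\tau(y_{\tau'})\|\le|\tau-\tau'|(\Phi+R).$$

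Hence $y_\tau$ exists for all $\tau<1$, and $\|G(y_\tau)\|\le(1-\tau)R/\tau\to0$ as $\tau\to1$.

By $(\mathcal C_4)$, we have $\nu(G'(y_\tau))\ge m/2$ for $\tau$ near $1$. Thus (2.7) with $p=y_\tau$ and $y=y_{\tau'}$ shows that $y_\tau$ is Cauchy as $\tau\to1$. Its limit $x^*$ is a zero of $G$, and it lies in $U$ by $(\mathcal C_3)$. Condition $(\mathcal C_4)$ for a constant sequence gives $\nu(G'(x^*))\ge m$. Uniqueness follows from (2.7) with $p=x^*$. ∎

The next two lemmas concern one step. Assume $(\mathcal C_2)$, and let $\alpha>0$, $x\in U$, $G(x)\ne0$ and $\lambda\ge\alpha\|G(x)\|$. Put

$$y=y(\lambda)=x-(G'(x)+\lambda I)^{-1}G(x),\qquad\Lambda(z)=G(x)+G'(x)(z-x).$$

By (2.5), the point $y$ is well defined and

$$\|y-x\|\le\|G(x)\|/\lambda\le1/\alpha.\tag{2.8}$$

Since $\Lambda(y)=\lambda(x-y)$, for every $p\ne y$ and $j\in J(y-p)$ we have

$$\lambda\bigl(\|x-p\|-\|y-p\|\bigr)\ge j(\Lambda(y)).\tag{2.9}$$

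Under $(\mathcal C_1)$ we also have

$$\|G(z)-\Lambda(z)\|\le\tfrac L2\|z-x\|^2\quad\text{for }z\in\overline U.\tag{2.10}$$

**LEMMA 2.3.** *If $(\mathcal C_1)$–$(\mathcal C_3)$ hold and $\alpha\ge\sqrt{L/(2\delta)}$, then $y\in U$.*

*Proof.* The point $y(\lambda')$ depends continuously on $\lambda'\ge\lambda$ and tends to $x$ as $\lambda'\to\infty$. If $y\notin U$, then $z=y(\lambda')$ satisfies $\|z-c\|=R$ for some $\lambda'\ge\lambda$. For $j\in J(z-c)$, estimates (2.8)–(2.10) at $\lambda'$ give

$$0>\lambda'(\|x-c\|-R)\ge j(\Lambda(z))\ge\delta-\frac L{2\alpha^2}\ge0,$$

a contradiction. ∎

The following estimate is the core of the paper. To obtain the exact constant, we compare $G$ with $\Lambda$ at a suitable point of the segment from $x^*$ to $y$.

**LEMMA 2.4.** *Assume $(\mathcal C)$ and $\sigma:=L/(m\alpha)<1$. Let $e=\|x-x^*\|$. If $y\in\overline U$, then*

$$\|y-x^*\|\le e-\frac{(1-\sigma)m}{2(m+\lambda)}\min\Bigl\{e,\frac mL\Bigr\}.$$

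*Proof.* Replace $G$ by $w\mapsto(L/m^2)G(x^*+mw/L)$ and $\lambda$ by $\lambda/m$. We may then assume that $x^*=0$, $L=m=1$ and $\|y-x\|\le\sigma$. In particular, $\nu(G'(w))\ge(1-\|w\|)_+$ on $\overline U$.

The assertion is clear if $y=0$. Otherwise let

$$d=\|y\|,\qquad j\in J(y),\qquad\theta=\min\{e,1\},\qquad z=\theta y\in\overline U.$$

By (2.7), we have $j(G(z))\ge\psi(\theta d)$, where $\psi(t)=\int_0^t(1-|\tau|)_+\,d\tau$. Furthermore,

$$\|z-x\|\le\theta\sigma+(1-\theta)e,\qquad\Lambda(y)=\Lambda(z)+(1-\theta)G'(x)y,\qquad\nu(G'(x))\ge1-\theta.$$

Together with (2.9) and (2.10), these relations yield

$$\lambda(e-d)\ge H(d):=\psi(\theta d)+(1-\theta)^2d-\tfrac12\bigl(\theta\sigma+(1-\theta)e\bigr)^2.\tag{2.11}$$

As a function of $d\ge0$, $H$ satisfies $0\le H'\le\theta+(1-\theta)^2\le1$.

We claim that

$$H(e)\ge\tfrac12(1-\sigma)\theta.\tag{2.12}$$

If $e\ge1$, then $H(e)=(1-\sigma^2)/2$ and the claim holds. If $e<1$, then $\theta=e$ and

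$$\begin{aligned}H(e)&=e^2-\tfrac12e^4+e(1-e)^2-\tfrac12e^2(1+\sigma-e)^2\\&=e(1-e)^3+\tfrac12e^2(1-\sigma)(3+\sigma-2e)\\&\ge(1-\sigma)e\bigl[(1-e)^3+\tfrac12e(3-2e)\bigr].\end{aligned}$$

The last bracket equals $\frac12+(1-e)(e^2-e+\frac12)\ge\frac12$, which proves (2.12).

If $d\ge e$, then (2.11) would give $0\ge H(d)\ge H(e)>0$. Hence $d<e$, and $\lambda(e-d)\ge H(e)-(e-d)$. Therefore $e-d\ge H(e)/(1+\lambda)$, and (2.12) completes the proof. ∎

We can now state the main result.

**THEOREM 2.5.** *Suppose that conditions $(\mathcal C)$ and (1.3) hold and that*

$$\alpha:=\inf_n\alpha_n>\alpha^*.$$

*Then, for every $x_0\in U$, the sequence generated by Algorithm 1.1 is well defined, stays in $U$ and converges to the only solution $x^*$ of (1.1) in $\overline U$. With $e_n=\|x_n-x^*\|$ and $\sigma=L/(m\alpha)$, we have*

$$e_{n+1}\le e_n-\frac{(1-\sigma)m}{2(m+\lambda_n)}\min\Bigl\{e_n,\frac mL\Bigr\}\quad\text{for all }n,\tag{2.13}$$

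$$e_{n+1}\le\frac{\alpha_nM+L/2}{m-Le_n}\,e_n^2\quad\text{whenever }e_n<m/L.\tag{2.14}$$

*In particular, the convergence is quadratic if $\{\alpha_n\}$ is bounded.*

*Proof.* Lemmas 2.2–2.4 and induction show that the iterates are defined, lie in $U$ and satisfy (2.13). Since $\lambda_n\le\alpha_n\Phi$, condition (1.3) gives $\sum1/(m+\lambda_n)=\infty$. By (2.13), the non-increasing sequence $\{e_n\}$ therefore cannot have a positive limit.

For (2.14), use the identity

$$(G'(x_n)+\lambda_nI)(x_{n+1}-x^*)=\lambda_n(x_n-x^*)+\bigl[G'(x_n)(x_n-x^*)-G(x_n)\bigr].$$

The bracket has norm at most $Le_n^2/2$. Also $\lambda_n\le\alpha_nMe_n$ and $\nu(G'(x_n)+\lambda_nI)\ge m-Le_n$. Now apply (2.5). ∎

Each of the two terms in $\alpha^*$ is needed, whatever the size of the other.

**THEOREM 2.6.** *Let $L,m,\delta,\alpha>0$, and let $X$ be the Euclidean plane. In each of the following cases there are a disc $U$, an operator $G$ satisfying $(\mathcal C)$ with these constants, and a point $x_0\in U$, such that the step with $\alpha_0=\alpha$ has the stated property.*

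(a) *If $\alpha<\sqrt{L/(2\delta)}$, then $x_1\notin\overline U$.*

(b) *If $\alpha<L/m$, then $\|x_1-x^*\|>\|x_0-x^*\|$.*

*Proof.* Replacing $G$ by $aG(\cdot/b)$, with $a,b>0$, changes $(L,m,\delta,\alpha)$ into $(aL/b^2,am/b,a\delta,\alpha/b)$ and multiplies the iterates by $b$. So we may prescribe the values of $L$ and $\delta$, or those of $L$ and $m$.

Write $x=(u,z)$ and let $\chi(t)=\int_0^t\min\{\tau_+,1\}\,d\tau$. Thus $\chi(1)=1/2$ and $\chi'(1)=1$. Both examples use a point at which

$$G=(1,Nz_0),\qquad G'=\begin{pmatrix}k&1\\0&N\end{pmatrix},\qquad k,N>0.\tag{2.15}$$

The step $s=(s_1,s_2)$ from such a point is given by

$$\lambda=\alpha\sqrt{1+N^2z_0^2},\qquad s_2=-\frac{Nz_0}{N+\lambda},\qquad s_1=\frac{-s_2-1}{k+\lambda}.$$

As $z_0\to\infty$ we have $s_2\to-1/\alpha$. So if $\alpha<1$, we can fix $z_0>1$, depending only on $\alpha$ and $N$, such that $s_1>0$.

(a) Normalize to $L=1$ and $\delta=1/2$, so that $\alpha<1$. Put $N=m+2$ and

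$$G(u,z)=\bigl(Nu+\tfrac12+\chi(z-z_0+1),\ Nz\bigr).$$

Then $G'$ is $1$-Lipschitz and $\nu(G')\ge N-1>m$ everywhere.

Let $c=(-R,0)$ with $R\ge1$. On the circle $\|x-c\|=R$ we have $u\le0$, $\langle x,x-c\rangle=R|u|$ and $0\le\chi(z-z_0+1)\le R$. Hence

$$\frac{\langle G(x),x-c\rangle}R=N|u|+\Bigl(\frac12+\chi(z-z_0+1)\Bigr)\Bigl(1-\frac{|u|}R\Bigr)\ge\frac12.$$

Thus $(\mathcal C)$ holds for every $R\ge1$.

At $(0,z_0)$ we have (2.15) with $k=N$, so the step from this point ends in the half-plane $u>0$. By continuity, the same is true for $x_0=(u_0,z_0)$ with $u_0<0$ close to zero. For large $R$ this $x_0$ lies in $U$, while $\overline U$ lies in the half-plane $u\le0$.

(b) Choose $\varepsilon\in(0,1)$ with $\alpha(1+\varepsilon)^2<L/m$. Normalize to $m=1$ and $L=(1+\varepsilon)^2$, so that $\alpha<1$. Put $N=1/\varepsilon$. For $u_0\ge1$ define

$$\varphi(u)=\int_0^u\bigl[(1-|t|)_++(|t|-u_0)_+\bigr]dt,$$

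$$G(u,z)=\bigl(\varphi(u)+\chi(\varepsilon(u-u_0)+z-z_0+1),\ z/\varepsilon\bigr).$$

Then $G(0)=0$ and $G'(0)=\operatorname{diag}(1,1/\varepsilon)$.

Only the first row of $G'$ varies. Its increment over a displacement $w$, written as a column, is $B^{\mathsf T}\operatorname{diag}(b_1,b_2)Bw$. Here $|b_1|,|b_2|\le1$, and $B$ has rows $(1,0)$ and $(\varepsilon,1)$. Since $\|B\|\le1+\varepsilon$, condition $(\mathcal C_1)$ holds.

From $0\le\chi'\le1$ and $\varepsilon v_1^2+v_1v_2\ge-v_2^2/(4\varepsilon)$ we get

$$\langle G'(x)v,v\rangle\ge\varphi'(u)v_1^2+\frac{v_2^2}{2\varepsilon},\qquad\text{and hence}\qquad\langle G(x),x\rangle\ge u\varphi(u)+\frac{z^2}{2\varepsilon}.$$

The first inequality gives $(\mathcal C_2)$. The second shows that $\langle G(x),x\rangle/\|x\|\to\infty$ as $\|x\|\to\infty$, so $(\mathcal C_3)$ holds with $c=0$ for all large $R$. It also shows that $0$ is the only zero, so $(\mathcal C_4)$ follows by compactness.

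At $x_0=(u_0,z_0)$ we have (2.15) with $k=\varepsilon$. The step $s$ does not depend on $u_0$, and $s_1>0$. Consequently,

$$\|x_1\|^2-\|x_0\|^2=2u_0s_1+2z_0s_2+\|s\|^2>0$$

for large $u_0$. Fix such a $u_0$, and then take $R>\|x_0\|$ large enough for $(\mathcal C_3)$. ∎

Next we give a version in which all data are centered at the starting point. Its criterion is an integral condition of the kind familiar from Hadamard-type inverse function theorems (see [6]).

**THEOREM 2.7.** *Let (2.2) hold on $\overline U(x_0,R)\subset D$, and put $\eta=\|G(x_0)\|$ and $b=\|G'(x_0)\|$. Let $\mu:[0,R]\to[0,\infty)$ be continuous, with $\nu(G'(x))\ge\mu(\|x-x_0\|)$ on this ball. Suppose that*

$$\delta:=\int_0^R\mu(t)\,dt-\eta>0\tag{2.16}$$

*and that $\mu\ge m>0$ on the set*

$$T=\Bigl\{t\in[0,R]:\int_0^t\mu(\tau)\,d\tau\le\eta\le bt+\tfrac12Lt^2\Bigr\}.$$

*If (1.3) holds and $\inf\alpha_n>\alpha^*$, then the conclusions of Theorem 2.5 hold with $U=U(x_0,R)$.*

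*Proof.* Conditions $(\mathcal C_1)$ and $(\mathcal C_2)$ are assumed, and $(\mathcal C_3)$ follows from (2.6) with $p=x_0$. For $t=\|y-x_0\|\le R$, estimate (2.6) and Taylor's formula give

$$\|G(y)\|\ge\max\Bigl\{\int_0^t\mu(\tau)\,d\tau-\eta,\ \eta-bt-\tfrac12Lt^2\Bigr\}.$$

So if $G(y_k)\to0$, every limit point of $\|y_k-x_0\|$ belongs to $T$. Continuity of $\mu$ gives $(\mathcal C_4)$. ∎

If $\eta>0$, then $0\notin T$, so $F'(x_0)=0$ is allowed. We now return to the hypotheses of [1, 15].

**THEOREM 2.8.** *Let $A=F'(x_0)$ be invertible, let (2.1)–(2.3) hold on $\overline U(x_0,2\eta)\subset D$, and assume (1.3). Suppose that either*

(a) *$L\eta\le1/2$, or*

(b) *$L\eta>1/2$, $L_0\eta<1/2$ and*

$$\inf_n\alpha_n>\frac L{\sqrt{1-2L_0\eta}}.\tag{2.17}$$

*Then the sequence generated by Algorithm 1.1 is well defined, stays in $U(x_0,2\eta)$ and converges to a solution of (1.1). In case (b), all conclusions of Theorem 2.5 hold on this ball with $m=\sqrt{1-2L_0\eta}$.*

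*Proof.* (a) This is the classical majorant argument, included for completeness. Let $r\le2\eta$ be the smaller zero of $q(t)=\eta-t+Lt^2/2$. Put $d_n=\|x_{n+1}-x_n\|$ and $t_n=\sum_{k<n}d_k$.

Suppose that $t_n<r$ and $\|G(x_n)\|\le q(t_n)$, as is true for $n=0$. Then $\nu(G'(x_n))\ge1-Lt_n>0$. So $x_{n+1}$ is defined and $(1-Lt_n+\lambda_n)d_n\le q(t_n)$. It follows that $t_{n+1}\le t_n-q(t_n)/q'(t_n)<r$ and

$$\|G(x_{n+1})\|\le\lambda_nd_n+\tfrac L2d_n^2\le q(t_n)-(1-Lt_n)d_n+\tfrac L2d_n^2=q(t_{n+1}).$$

Hence $\sum d_n\le r$, and the sequence converges. Finally, $\|G(x_n)\|\le(M+\alpha_n\Phi)d_n$. If the limit were not a zero of $G$, this and (1.3) would give $\sum d_n=\infty$.

(b) On the ball we have $\nu(G'(x))\ge1-L_0\|x-x_0\|>0$. For $t=\|x-x_0\|>0$ and $j\in J(x-x_0)$, estimate (2.6) gives

$$j(G(x))\ge t-\tfrac12L_0t^2-\eta.\tag{2.18}$$

The right side increases strictly on $[0,2\eta]$. It vanishes at $t^*=(1-m)/L_0$ and equals $\eta m^2$ at $t=2\eta$. Thus $(\mathcal C_3)$ holds with $\delta=\eta m^2$. Also, $G(y_k)\to0$ implies $\limsup\|y_k-x_0\|\le t^*$, which gives $(\mathcal C_4)$.

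Since $1/(2\eta)<L$, we have $\sqrt{L/(2\delta)}<L/m$. So $\alpha^*=L/m$, and Theorem 2.5 applies. ∎

The growth of the bound (2.17), both in $L$ and as $L_0\eta\to1/2$, cannot be avoided.

**PROPOSITION 2.9.** *Let $L\ge45L_0$ and $17/36\le L_0\eta<1/2$. There are a function $G:\mathbb R\to\mathbb R$ satisfying (2.1)–(2.3) on $\mathbb R$ and a bounded sequence with $\inf\alpha_n>L/(34\sqrt{1-2L_0\eta})$ for which Algorithm 1.1 does not converge.*

*Proof.* Normalize to $x_0=0$ and $L_0=1$. Put

$$m=\sqrt{1-2\eta},\qquad u=m\sqrt{\frac{L+3}{L-21}}\le\sqrt2\,m\le\frac13,\qquad\ell=\frac{8u}{L+3},\qquad a=1-u.$$

Let $w(t)=(L-1)\bigl(\min\{t-a,a+\ell-t\}\bigr)_+$ and

$$G(x)=-\eta+\int_0^x(1-t+w(t))\,dt.$$

Then $G'$ is $L$-Lipschitz. Since $w$ vanishes for $t\le a$ and $0\le w\le4u\le2a$, condition (2.3) holds.

Using $u^2-3u\ell=m^2$, we find

$$G(a)=-\tfrac32\ell u,\quad G'(a)=u,\qquad G(a+\ell)=\tfrac32\ell(u-\ell),\quad G'(a+\ell)=u-\ell>0.$$

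Hence the step with parameter $\alpha=1/(3\ell)=(L+3)/(24u)>L/(34m)$ interchanges $a$ and $a+\ell$.

On $[0,a]$ we have $G<0$ and

$$\frac{|G(x)|}{G'(x)}=\frac{(1-x)^2-m^2}{2(1-x)}\ge\frac{3\ell}2.$$

So from any point of $[0,a]$, each step to the right of length in $(0,\ell]$ is produced by some parameter not less than $\alpha$. We reach $a$ in finitely many such steps and use $\alpha_n=\alpha$ afterwards. ∎

For operators defined on all of $X$, one parameter bound serves every starting point.

**THEOREM 2.10.** *Let $G:X\to X$ satisfy (2.2) and $\nu(G')\ge0$ on $X$. Suppose that $G(x^*)=0$ and $\nu(G'(x^*))\ge m>0$, and assume (1.3).*

(a) *If $\inf\alpha_n>L/m$, then Algorithm 1.1 converges to $x^*$ from every $x_0\in X$, and (2.13) holds.*

(b) *If $X=\mathbb R$, then $\inf\alpha_n>L/(2m)$ suffices for convergence from every $x_0$. Convergence can fail for $\alpha_n\equiv L/(2m)$.*

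*Proof.* (a) Take $c=x^*$ and $R>\max\{\|x_0-x^*\|,m/L\}$. By (2.7), condition $(\mathcal C_3)$ holds with $\delta=m^2/(2L)$. The same estimate shows that $G(y_k)\to0$ forces $y_k\to x^*$, which gives $(\mathcal C_4)$. Thus $\alpha^*=L/m$, and Theorem 2.5 applies.

(b) Normalize to $x^*=0$ and $L=m=1$, and let $a=\min\{\inf\alpha_n,1\}>1/2$. Suppose that $x_n=e>0$; the other case is symmetric. Then $g=G'(e)\ge(1-e)_+$ and $0<G(e)\le eg+e^2/2$. Therefore

$$\frac e{x_n-x_{n+1}}=\alpha_ne+\frac{eg}{G(e)}\ge ae+\frac g{g+e/2}\ge ae+(1-e)_+\ge a.$$

So $|x_n|$ decreases, and at each change of sign it is multiplied by at most $1/a-1<1$. If the sign changes infinitely often, then $x_n\to0$. Otherwise the sequence is eventually monotone and has a limit. A non-zero limit would make the step lengths at least a positive multiple of $1/(1+\alpha_n)$, contrary to (1.3).

Finally, let $G(x)=\int_0^x(1-|t|)_+\,dt$, $x_0=1$ and $\alpha_n\equiv1/2$. Then $x_n=(-1)^n$. ∎

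With slowly growing parameters we can drop the Lipschitz condition, and $G'(x^*)$ may be singular as well.

**THEOREM 2.11.** *Assume $(\mathcal C_2)$, $(\mathcal C_3)$ and $\|G'(x)-G'(y)\|\le\omega$ on $\overline U$. Let $x^*\in\overline U$ be a zero of $G$ such that for each $\rho>0$ there is $\gamma>0$ with*

$$j(G(x))\ge\gamma\quad\text{for }x\in\overline U,\ \|x-x^*\|\ge\rho,\ j\in J(x-x^*).\tag{2.19}$$

*If (1.3) holds, $\alpha_n>\omega/\delta$ and $\alpha_n\to\infty$, then from every $x_0\in U$ the iterates stay in $U$ and converge to $x^*$.*

*In particular, let $A=F'(x_0)$, let (2.1) and (2.3) hold on $\overline U(x_0,2\eta)\subset D$, and let $L_0\eta<1/2$. Then Algorithm 1.1 converges to a solution whenever (1.3) holds, $\alpha_n>4L_0/(1-2L_0\eta)$ and $\alpha_n\to\infty$.*

*Proof.* Since $G'$ is bounded, $\Phi<\infty$. In place of (2.10) we have $\|G(z)-\Lambda(z)\|\le\omega\|z-x\|$. The proof of Lemma 2.3, with $\omega/\alpha_n$ in place of $L/(2\alpha^2)$, keeps the iterates in $U$. By (2.19), $x^*$ is the only zero, so we may assume that $G(x_n)\neq0$ for all $n$.

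Fix $\rho>0$, and take $n_0$ such that $\omega/\alpha_n\le\gamma/2$ for $n\ge n_0$. If $n\ge n_0$ and $e_{n+1}\ge\rho$, then (2.9) gives

$$e_{n+1}\le e_n-\frac\gamma{2\alpha_n\Phi}.$$

By (1.3), this cannot hold for all $n\ge n_0$. So $e_n<\rho$ for some $n>n_0$, and the same implication keeps all later errors below $\rho$.

For the last assertion, define $m$ and $t^*$ as in the proof of Theorem 2.8(b). By (2.3), the map $x\mapsto x-G(x)$ sends $\overline U(x_0,t^*)$ into itself, because $\eta+L_0(t^*)^2/2=t^*$. It is a contraction there with constant $L_0t^*<1$, so a zero $x^*$ exists. On $\overline U(x_0,2\eta)$ we have $\nu(G')\ge m^2$, and (2.6) gives (2.19) with $\gamma=m^2\rho$. Finally, take $\omega=4L_0\eta$ by (2.3) and $\delta=\eta m^2$ by (2.18). ∎

**REMARK 2.12.** (a) For our choice of signs, Theorem 2.8(a) contains Theorem 2.1. Part (b) replaces (2.4), which forces $L_0\eta=O(\sqrt{L_0/L})$, by $L_0\eta<1/2$. Since then $2\eta<1/L_0$, the restricted constant $L_1$ of [1] may be used for $L$. For comparison with Theorem 2.11, Newton's method under (2.3) alone is treated in [4, 5], and the criterion in [4] is $L_0\eta\le3-2\sqrt2$.

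(b) Apart from equality, the criteria on $\eta$ cannot be weakened. If $L_0\eta>1/2$, then $G(x)=x-\eta-L_0x^2/2$ has no zero. If $\mu$ is $L$-Lipschitz and $\int_0^R\mu<\eta$, then $G(x)=\int_0^x\mu(|t|)\,dt-\eta$ has no zero in $[-R,R]$.

(c) Theorem 2.6 shows that $\alpha^*$ is exact for the iterates to stay in the ball with decreasing errors. It does not assert that the iterates diverge when $G$ is defined beyond the ball. For convergence alone, Theorem 2.10 places the best bound valid in all Banach spaces between $L/(2m)$ and $L/m$. We have determined this bound only on the line.

## 3. Numerical examples

The theorems of [1, 15] do not apply to the following problems. In the first two the derivative is singular at the starting point, and in the third the criterion (2.4) fails.

**EXAMPLE 3.1.** Take the function $F(x)=x^3-p$, $0<p<1/2$, of [1], but start from $x_0=0$, where $F'(x_0)=0$. Let $A=1$ and $R=1$. Theorem 2.7 applies with

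$$\mu(t)=3t^2,\qquad L=6,\qquad\delta=1-p,\qquad m=p.$$

Hence every constant parameter greater than $6/p$ gives quadratic convergence.

A rough location of the solution lowers the bound. For $p=0.49$ we have $F(3/4)<0$, so $(\mathcal C_4)$ holds with $m=27/16$, and $\alpha^*=32/9$. Table 1 lists the iterates for $\alpha_n\equiv4$. The solution is $x^*=0.78837\ldots$

**Table 1.** Algorithm 1.1 for $x^3-0.49=0$ from a singular starting point

| $n$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| $x_n$ | 0 | 0.2500 | 0.4775 | 0.6501 | 0.7512 | 0.7850 | 0.7883 | 0.7884 |

**EXAMPLE 3.2.** Let $X=Y$ be a Hilbert space, $A=I$, $x_0=0$ and

$$F(x)=\|x\|^2x+Sx-f.$$

Here $\|f\|=1$, and $S$ is a non-invertible accretive linear operator with $\|S\|\le1$. It need not be symmetric, so $F$ need not be a gradient. The derivative $F'(x_0)=S$ is singular.

On $\overline U(0,1.1)$ we may take $L=6.6$ and $\delta=1.1^3-1=0.331$, and we have $\nu(F'(x))\ge\|x\|^2$. Since $\|F(x)\|\ge1/27$ for $\|x\|\le2/3$, condition $(\mathcal C_4)$ holds with $m=4/9$. Thus $\alpha^*=14.85$. By Theorem 2.5, the choice $\alpha_n\equiv15$ gives quadratic convergence for all such $S$ and $f$, in any dimension.

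**EXAMPLE 3.3.** Let $X=Y=C[0,1]$, $x_0=0$ and

$$F(x)(s)=x(s)-0.48+\int_0^1k(s,t)P(x(t))\,dt,\qquad P(u)=\int_0^u\tau\sin(100\tau)\,d\tau,$$

where $k$ is continuous and $\max_s\int_0^1|k(s,t)|\,dt=1$. Then $F'(x_0)=I$ and $\eta=0.48$. On $\overline U(0,0.96)$ we may take $L_0=1$ and $L=97$.

Testing on constant functions near $\pi/200$ and $0.15\pi$ shows that $L_0\ge1$ and $L\ge15\pi$ on every ball about $x_0$ of radius at least $\eta$. Hence $L\eta>22$, and (2.4) would require $\eta<0.22$. However, $L_0\eta=0.48<1/2$, so Theorem 2.8(b) gives quadratic convergence for every constant parameter greater than $97/0.2=485$.
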